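\documentclass[reqno]{amsart}

\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{cor}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}

\newcommand{\LTD}{\widetilde{\mathrm{TD}}}
\newcommand{\res}{\mathord{\upharpoonright}}

\title{Leveled Tree Dimension without Induction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We give a direct proof of Walker's bound on the size of a leaf set in terms of
its leveled tree dimension. Each leaf is labeled by the splitting levels of the
heaviest uniform subtree in which it is the rightmost leaf, and a single graft
shows that no two leaves share a label. The argument needs no induction, no
shifting, no linear algebra, and no binomial identity. The same graft proves the
sharp bound for trees of every arity.
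\end{abstract}

\maketitle

\section{Binary Trees}\label{s:binary}

We follow the terminology of Walker \cite{walker}. The elements of $2^{\leq n}$
are \emph{nodes}, those of $2^n$ are \emph{leaves}, and the \emph{level} of a
node $a$ is its length $|a|$. We write $a\prec b$ when $b$ properly extends $a$,
we write $a\sim b$ when $|a|=|b|$, and we let $a\wedge b$ be the longest common
initial segment of $a$ and $b$. This gives a structure
$\widetilde{T}_n=(2^{\leq n},\prec,\wedge,\sim)$. For $B\subseteq 2^n$, let
$\check{B}$ be the set of all initial segments of members of $B$, and let
$B\res_a$ be the set of members of $B$ extending $a$. We order the leaves
lexicographically, from left to right, and say that a nonempty leaf set
\emph{ends at} its greatest member.

\begin{definition}
The \emph{leveled tree dimension} $\LTD(B)$ of $B\subseteq 2^n$ is the greatest
$d$ for which $(\check{B},\prec,\wedge,\sim)$ contains a copy of
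$\widetilde{T}_d$, with the convention $\LTD(\varnothing)=-1$.
\end{definition}

\begin{definition}
Let $S\subseteq\{0,\ldots,n-1\}$. A nonempty $C\subseteq 2^n$ is \emph{uniform}
with \emph{signature}\footnote{We borrow this word from Pach, Solymosi, and
Tardos \cite{pst}, who count signatures of embedded trees by induction. The idea
of bounding a family by counting such sets goes back at least to \cite{ars}; see
Section~\ref{s:extremal}.} $S$ if the nodes of $\check{C}$ that have two children
in $\check{C}$ are exactly those whose level lies in $S$. The \emph{weight} of
$C$ is then $\sum_{i\in S}2^i$.
\end{definition}

For such a set $C$, the nodes of $\check{C}$ on the levels $S\cup\{n\}$ form a
copy of $\widetilde{T}_{|S|}$. (The embedding is written out in the appendix.)
We need nothing more to prove the main theorem of \cite{walker}.

\begin{theorem}[{\cite[Theorem 1.3]{walker}}]\label{thm:binary}
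Every $B\subseteq 2^n$ with $\LTD(B)\leq d$ satisfies
\begin{equation}\label{eq:binary}
|B|\leq\binom{n}{0}+\binom{n}{1}+\cdots+\binom{n}{d}.
\end{equation}
\end{theorem}

\begin{proof}
For each $b\in B$, among the uniform subsets of $B$ ending at $b$ (of which
$\{b\}$ is one), choose $C_b$ of greatest weight, and let $S_b$ be its signature.
Since $|S_b|\leq d$, it suffices to show that $b\mapsto S_b$ is injective.

Suppose $b<c$ and $S_b=S_c=S$. Put $a=b\wedge c$ and $k=|a|$, so that $b$ extends
$a^\frown 0$ and $c$ extends $a^\frown 1$. As $C_b$ ends at $b$, none of its
members extends $a^\frown 1$, so $k\notin S$. Now
\[
C_b\res_{a^\frown 0}\ \cup\ C_c\res_{a^\frown 1}
\]
ends at $c$ and is uniform with signature $\{k\}\cup\{i\in S:i>k\}$. Because
$2^k>\sum_{i<k}2^i$, it outweighs $C_c$, a contradiction.
\end{proof}

For example, if $B=\{000,010,100,101\}$, then the four leaves receive the labels
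$\varnothing$, $\{1\}$, $\{0\}$, and $\{2\}$, in that order. Had we maximized the
size of the signature instead of the weight, the last two leaves could both have
received $\{0\}$.

The proof in \cite{walker} is also short, but it has more parts. It inducts on
$n$ for all $d$ at once, treats $d=-1$ and $d=n$ separately, forms two auxiliary
leaf sets, bounds the dimension of each, and combines the two resulting estimates
by Pascal's rule. (See also \cite[Lemma 6.11]{hmm} for a recent bound of this
kind.) Above, these steps give way to one extremal choice and one graft, and the
right side of \eqref{eq:binary} is simply the number of available labels.

\subsection{Applications}

The injectivity of $b\mapsto S_b$ did not depend on any hypothesis about $B$, so
we may apply it directly to a family $\mathcal{F}$ of subsets of a set $X$.

\begin{definition}
A set $A\subseteq X$ is \emph{shattered} by $\mathcal{F}$ if each of its subsets
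has the form $F\cap A$ with $F\in\mathcal{F}$.
\end{definition}

When $X=\{0,\ldots,n-1\}$, we identify subsets of $X$ with leaves. A uniform set
shatters its signature $S$, since in walking from the root to one of its leaves we
may choose either digit on each level in $S$. Hence $b\mapsto S_b$ sends distinct
members of $\mathcal{F}$ to distinct shattered sets. This is the Sauer--Shelah
Lemma \cite{sauer,shelah} in the stronger form due to Pajor \cite{pajor}.

\begin{cor}
If $|X|=n$, then $\mathcal{F}$ shatters at least $|\mathcal{F}|$ sets. In
particular, if it shatters no set with more than $d$ elements, then
$|\mathcal{F}|\leq\sum_{i=0}^d\binom{n}{i}$.
\end{cor}

\begin{definition}
For $\alpha:2^{<n}\to X$ and $F\subseteq X$, let $\chi_\alpha(F)$ be the leaf
reached from the root by passing from each node $a$ to $a^\frown 1$ if
$\alpha(a)\in F$ and to $a^\frown 0$ otherwise. We say $\mathcal{F}$ has
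\emph{Littlestone dimension} at most $d$ if $\chi_\beta(\mathcal{F})\neq 2^e$ for
all $e>d$ and all $\beta:2^{<e}\to X$.
\end{definition}

If $C\subseteq\chi_\alpha(\mathcal{F})$ is uniform with signature $S$, then the
values of $\alpha$ at the nodes with two children in $\check{C}$ form a map
$\beta:2^{<|S|}\to X$ with $\chi_\beta(\mathcal{F})=2^{|S|}$. Our injection
therefore also gives the bound of Bhaskar \cite{bhaskar}, which is likewise
obtained as a corollary in \cite{walker}.

\begin{cor}
If $\mathcal{F}$ has Littlestone dimension at most $d$, then
$|\chi_\alpha(\mathcal{F})|\leq\sum_{i=0}^d\binom{n}{i}$ for every
$\alpha:2^{<n}\to X$.
\end{cor}

\subsection{Extremal Leaf Sets}\label{s:extremal}

The closest earlier work is that of Anstee, R\'onyai, and Sali \cite{ars}. Once
the coordinates are reversed, the signatures of the uniform subsets of $B$ are
what they call the sets \emph{order-shattered} by $B$. They prove that there are
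exactly $|B|$ of these \cite[Theorem 1.4]{ars}, a result which already implies
Theorem~\ref{thm:binary}. The same sets arise by iterated down-shifting
\cite[Theorem 2.2]{saliyan} and as lexicographic standard monomials \cite{ars}.

Recursive bijections from points to standard monomials go back to Cerlienco and
Mureddu \cite{cm}. In fact, with the coordinates reversed, $b\mapsto S_b$ obeys
the recursion used for matroid bases in \cite[proof of Corollary 1.2]{ess}. We
therefore claim no novelty for the map itself. What appears to be new is its
definition by a maximum, which allows injectivity to be checked in one step. A
second graft, not needed for Theorem~\ref{thm:binary}, recovers the exact count
of \cite{ars}.

\begin{theorem}
For every $B\subseteq 2^n$, the map $b\mapsto S_b$ is a bijection from $B$ onto
the set of signatures of uniform subsets of $B$.
\end{theorem}

\begin{proof}
Only surjectivity remains. Given such a signature $S$, choose a uniform
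$C\subseteq B$ with signature $S$ that ends at the least possible leaf $b$.
Suppose $S_b\neq S$, and let $k$ be the greatest level lying in just one of these
two sets. Since $C_b$ weighs at least as much as $C$, we have
$k\in S_b\setminus S$. Let $a$ be the initial segment of $b$ of length $k$. Then
$a$ has two children in $\check{C}_b$, and $b$ extends $a^\frown 1$ because $C_b$
ends at $b$. As $S$ and $S_b$ agree beyond $k$, the set
\[
(C\setminus C\res_a)\ \cup\ C_b\res_{a^\frown 0}
\]
is uniform with signature $S$. All its members are less than $b$, contrary to the
choice of $C$.
\end{proof}

\begin{cor}
Let $B\subseteq 2^n$ satisfy $\LTD(B)\leq d$. Equality holds in
\eqref{eq:binary} if and only if every subset of $\{0,\ldots,n-1\}$ with at most
$d$ elements is the signature of a uniform subset of $B$.
\end{cor}

\section{Higher-Arity Trees}

Fix $m\geq\ell\geq 2$. The notation that opens Section~\ref{s:binary} applies
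unchanged to $m$-ary sequences, and we put
$\widetilde{T}_{d,\ell}=(\ell^{\leq d},\prec,\wedge,\sim)$.

\begin{definition}
The \emph{leveled $\ell$-ary tree dimension} $\LTD_\ell(B)$ of $B\subseteq m^n$
is the greatest $d$ for which $(\check{B},\prec,\wedge,\sim)$ contains a copy of
$\widetilde{T}_{d,\ell}$, with the convention $\LTD_\ell(\varnothing)=-1$.
\end{definition}

\begin{definition}
A nonempty $C\subseteq m^n$ is \emph{uniform} with \emph{signature} $s\in m^n$
if, for each $i<n$, every node of $\check{C}$ on level $i$ has exactly $s(i)+1$
children in $\check{C}$. The \emph{weight} of $C$ is then $\sum_{i<n}s(i)m^i$.
\end{definition}

For $m=2$, this is the earlier definition with $S$ replaced by its characteristic
sequence. Let $\|s\|_\ell$ be the number of $i<n$ with $s(i)\geq\ell-1$. If $C$
is uniform with signature $s$, then keeping $\ell$ children of each node on these
levels, and one child elsewhere, exhibits a copy of
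$\widetilde{T}_{\|s\|_\ell,\ell}$ in $\check{C}$ (again, see the appendix).

\begin{theorem}[{\cite[Theorem 2.2]{walker}}]\label{thm:higher}
Every $B\subseteq m^n$ with $\LTD_\ell(B)\leq d$ satisfies
\begin{equation}\label{eq:higher}
|B|\leq\sum_{i=0}^d\binom{n}{i}(m-\ell+1)^i(\ell-1)^{n-i}.
\end{equation}
\end{theorem}

\begin{proof}
For each $b\in B$, choose a uniform $C_b\subseteq B$ of greatest weight among
those ending at $b$, and let $s_b$ be its signature. Then $\|s_b\|_\ell\leq d$.
The right side of \eqref{eq:higher} counts the $s\in m^n$ with
$\|s\|_\ell\leq d$, so it suffices to show that $b\mapsto s_b$ is injective.

Suppose $b<c$ and $s_b=s_c=s$. Put $a=b\wedge c$ and $k=|a|$, so that
$b(k)<c(k)$. As $C_b$ ends at $b$, none of its members extends $a^\frown c(k)$.
Hence
\[
C_b\res_{a}\ \cup\ C_c\res_{a^\frown c(k)}
\]
is uniform with signature $(0,\ldots,0,\,s(k)+1,\,s(k+1),\ldots,s(n-1))$, and it
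ends at $c$. Because $m^k>\sum_{i<k}(m-1)m^i$, it outweighs $C_c$, a
contradiction.
\end{proof}

Thus $B$ injects into $\{s\in m^n:\|s\|_\ell\leq d\}$, the very leaf set used in
\cite{walker} to show that \eqref{eq:higher} is sharp.

These signatures also have a history. By the recursion of Felszeghy, R\'ath, and
R\'onyai \cite{frr}, recalled in \cite[Section 2]{meszaros}, they are the exponent
vectors of the lexicographic standard monomials of the vanishing ideal of $B$,
with the coordinates reversed. This offers an algebraic route to
Theorem~\ref{thm:higher}. For an inductive count of branching signatures in
higher-arity trees, see Fish and Skinner \cite[Section 2]{fishskinner}. None of
these results is used in our proofs.

\section*{Appendix. Embeddings from Uniform Leaf Sets}

A \emph{copy} of $\widetilde{T}_{e,\ell}$ in $\check{C}$ is the image of an
injective map $f:\ell^{\leq e}\to\check{C}$ that commutes with $\wedge$ and
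preserves $\prec$, $\sim$, and their negations. For completeness, we describe
this map for a uniform set $C\subseteq m^n$ with signature $s$ and
$e=\|s\|_\ell$. Section~\ref{s:binary} uses the case $m=\ell=2$.

Let $k_0<\cdots<k_{e-1}$ list the levels $i$ with $s(i)\geq\ell-1$, and put
$k_e=n$. Number the children in $\check{C}$ of each node from left to right,
starting with $0$. Given $t\in\ell^{\leq e}$, walk in $\check{C}$ from the root
to level $k_{|t|}$, taking child number $t(j)$ when leaving level $k_j$ and child
number $0$ when leaving any other level. Let $f(t)$ be the node reached.

If $t\prec u$, then the walk for $u$ continues the walk for $t$, so
$f(t)\prec f(u)$. If neither of $t$ and $u$ extends the other, then the two walks
agree up to $f(t\wedge u)$ and pass to different children of that node. Hence $f$
is injective, commutes with $\wedge$, and preserves $\prec$ and its negation.
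Finally, $|f(t)|=k_{|t|}$, so $t\sim u$ if and only if $f(t)\sim f(u)$.

\end{document}
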